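# A Sequential Pshenichnyi-Rockafellar Lemma beyond Banach Spaces and Its Exact Range among Weakly K-Analytic Spaces

Claude

*Autonomous unpublished manuscript*

Jeyakumar and Wu characterized constrained convex minimizers in reflexive Banach spaces by sequences of ε-subgradients and ε-normals whose sums tend weak\* to zero. We show that their lemma holds in a weakly K-analytic locally convex space if and only if every continuous linear image of the space in $\mathbb R^{\mathbb N}$ is a countable union of compact convex sets. A Souslin space, or a quasi-complete space with a bounded resolution, satisfies the lemma if and only if it is a countable union of weakly compact convex sets. In any quasi-complete space, and so in any Banach space, we also determine the weakly analytic sets on which the sums can always be made to tend to zero. The results are applied to convex semidefinite programs with operator constraints.

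## 1. Introduction

Let $f$ be a proper lower semicontinuous convex function on a real Hausdorff locally convex space $X$, let $C\subset X$ be closed and convex, and let $a\in C\cap\operatorname{dom}f$. Under an interior-point qualification, the Pshenichnyi-Rockafellar lemma [17, 22] says that $a$ minimizes $f$ on $C$ exactly when $0\in\partial f(a)+N_C(a)$. Jeyakumar and Wu [9, Theorem 3.3] removed the qualification for reflexive Banach spaces. There, $a$ is a minimizer if and only if there are sequences with

$$\varepsilon_n\to0,\qquad u_n\in\partial_{\varepsilon_n}f(a),\qquad v_n\in N_C^{\varepsilon_n}(a),\qquad u_n+v_n\to0\ \text{ weak}^*. \tag{1}$$

We say that *the sequential lemma holds in $X$* if this equivalence is true for all such $f$, $C$ and $a$.

With nets in place of sequences, the equivalence holds in every locally convex space by the formula of Hiriart-Urruty and Phelps [7]. Related rules, with nets in general and with sequences in reflexive Banach spaces, appear in [2, 8, 10, 16, 20]. For a fixed pair of functions on a Banach space, Correa, Hantoute and López [5] relate sequential rules to the extensions of the functions to the bidual.

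Outside Banach spaces, reflexivity is not enough. On the reflexive Fréchet space $\mathbb R^{\mathbb N}\times\mathbb R$, let $C=\{(y,s):s=0\}$ and

$$f(y,s)=-\sum_{i\ge1}2^{-i}\min\{1,\sqrt{sy_i}\}$$

on the nonnegative orthant, with $f=+\infty$ elsewhere. The origin minimizes $f$ on $C$. Testing at $(ke_i,1/k)$ shows that an ε-subgradient at the origin has a nonzero $i$-th coordinate whenever $2^{-i}>\varepsilon$. A weak\* convergent sequence in the dual involves only finitely many coordinates, so (1) is impossible.

This paper determines, within large classes of spaces, where sequences suffice. The relevant property is

**(R)** for every continuous linear map $T:X\to\mathbb R^{\mathbb N}$, the range $T(X)$ is a countable union of compact convex sets.

We prove that a weakly K-analytic space satisfies the sequential lemma if and only if it has (R) (Theorems 3.3 and 4.6). Weakly K-analytic spaces include all reflexive Banach spaces and all Souslin spaces. For Souslin spaces, and for quasi-complete spaces with a bounded resolution, the criterion is that $X$ be a countable union of weakly compact convex sets. For instance, the lemma holds for tempered distributions and for Lipschitz functions on $[0,1]$ with the $L^2$ norm. It fails for general distributions and for $C[0,1]$ with the $L^2$ norm.

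Whenever the lemma fails in these classes, it fails with a hyperplane as $C$, and the sums $u_n+v_n$ cannot even be kept pointwise bounded. We also localize the result. If $X$ is quasi-complete and $A\subset X$ is weakly analytic, then convergence to zero on $A$ can be achieved at every minimizer of every problem if and only if $A$ is covered by countably many weakly compact convex sets (Theorem 4.7). We do not characterize the lemma in arbitrary locally convex spaces; see Remark 4.11.

The sufficiency proofs combine two standard tools, the Mackey-Arens theorem and the countable tightness argument for function spaces [1]. The main work is necessity. The closest earlier result is due to Ostrovskii [14, 15]: the dual of every nonreflexive Banach space contains a convex set whose weak\* sequential closure is not weak\* closed. Here the space need not be complete or metrizable, and the convex set must come from an optimization problem. Theorems that derive metrizability from the Fréchet-Urysohn property [4, 21] are similar in spirit, but they assume sequential approximation from arbitrary sets. Our Lemma 4.1 borrows the pruning step of Hurewicz-type theorems [12, Section 21.F].

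As an application, we extend the optimality conditions of [9, Theorem 4.2] to semidefinite programs with operator constraints, posed on a weakly K-analytic space with property (R).

## 2. Preliminaries

Throughout, $X$, $Y$ and $Z$ are real Hausdorff locally convex spaces. The dual $X'$ carries the weak\* topology, and cl denotes weak\* closure. The proper lower semicontinuous convex functions on $X$ form the set $\Gamma(X)$. We write $f^*$ for the conjugate, $\operatorname{Epi}$ for the epigraph, $\delta_C$ for the indicator function, $\sigma_C=\delta_C^*$, and $\operatorname{aco}$ for the absolutely convex hull. For $\varepsilon\ge0$,

$$\partial_\varepsilon f(a)=\{u\in X':f^*(u)+f(a)-u(a)\le\varepsilon\},\qquad N^\varepsilon_C(a)=\partial_\varepsilon\delta_C(a).$$

A **multiplier sequence** for $(f,C,a)$ is a sequence $(u_n,v_n)$ satisfying the first three conditions in (1) for some $\varepsilon_n\ge0$. Its **residuals** are the sums $u_n+v_n$. If $f\in\Gamma(X)$ and the closed convex set $C$ meets $\operatorname{dom}f$, the biconjugation theorem [22] gives

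$$\operatorname{Epi}(f+\delta_C)^*=\operatorname{cl}(\operatorname{Epi}f^*+\operatorname{Epi}\sigma_C). \tag{2}$$

For $S\subset X'$ and $N\subset X$ put

$$|S|_N=\sup\{|w(x)|:w\in S,\ x\in N\},\qquad |w|_N=|\{w\}|_N.$$

The set $S$ is **$A$-bounded** if $|S|_{\{x\}}<\infty$ for each $x\in A$. We denote by $\mathcal K(X)$ the family of subsets of $X$ that can be covered by countably many weakly compact convex subsets of $X$.

An **usco** is an upper semicontinuous set-valued map with nonempty compact values. The space $X$ is **weakly K-analytic** if it is the union of the values of an usco from a Polish space into $X$ with its weak topology. All finite powers of such a space are weakly Lindelöf [11]. A subset of $X$ is **weakly analytic** if it is the image of a Polish space under a weakly continuous map. Souslin spaces, that is, continuous images of Polish spaces, are weakly analytic and hence weakly K-analytic. If $X\in\mathcal K(X)$, then $X$ is weakly K-analytic and has (R).

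By Zorn's lemma, every usco contains a minimal one. If $\Psi$ is minimal, $V$ is open and $F$ is closed, then

$$\Psi(p)\cap F\ne\emptyset\ \text{ for all }p\in V\quad\Longrightarrow\quad\Psi(V)\subset F. \tag{3}$$

Indeed, replacing $\Psi(p)$ by $\Psi(p)\cap F$ for $p\in V$ gives another usco.

A **bounded resolution** of $X$ is a cover by bounded sets $B_\alpha$, $\alpha\in\mathbb N^{\mathbb N}$, such that $B_\alpha\subset B_\beta$ whenever $\alpha\le\beta$ coordinatewise. A metrizable space with defining seminorms $p_n$ has the resolution $B_\alpha=\{x:p_n(x)\le\alpha_n\text{ for all }n\}$. A space is **quasi-complete** if its closed bounded subsets are complete.

We use the following classical results.

**Proposition 2.1.**

(a) (Mackey-Arens [13]) *A convex subset of $X'$ has the same closure in the weak\* topology and in the topology of uniform convergence on weakly compact absolutely convex sets.*

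(b) (Banach-Mackey [13]) *If $X$ is quasi-complete, $S\subset X'$ is $X$-bounded and $N\subset X$ is bounded, then $|S|_N<\infty$.*

(c) (Grothendieck [6]) *If a bounded subset of a quasi-complete space $X$ is not relatively weakly compact, then there are a sequence $(x_k)$ in it and an equicontinuous sequence $(\varphi_n)$ in $X'$ such that the two iterated limits of $\varphi_n(x_k)$ exist and differ.*

(d) ([18, Theorem 2.9]) *A family of continuous linear functionals that is pointwise bounded on a compact convex set is uniformly bounded on it.*

(e) ([18, Chapter 3]) *In a Fréchet space, the closed convex hull of a compact set $Q$ is compact and consists of the barycenters of probability measures on $Q$.*

**Proposition 2.2** (Brøndsted-Rockafellar, in the form of [9, Proposition 2.1]). *Let $E$ be a Banach space, $g\in\Gamma(E)$, $\varepsilon>0$ and $a\in\partial_\varepsilon g(u)$. There are $u'\in E$ and $x\in\partial g(u')$ with*

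$$\|u'-u\|\le\sqrt\varepsilon,\qquad\|x-a\|\le\sqrt\varepsilon,\qquad|g(u')-x(u'-u)-g(u)|\le2\varepsilon.$$

## 3. Generalizations of the Sequential Lemma

We first extract sequences from convex subsets of $X'\times\mathbb R$, and then apply the result to (2).

**Lemma 3.1.** *Let $\Lambda\subset X'\times\mathbb R$ be convex, with $(0,0)\in\operatorname{cl}\Lambda$.*

(i) *For any weakly compact convex sets $K_1,K_2,\dots\subset X$, there are $(w_n,\gamma_n)\in\Lambda$ with $|w_n|_{K_1\cup\dots\cup K_n}+|\gamma_n|\le1/n$.*

(ii) *If $X$ is weakly K-analytic and has (R), then some sequence in $\Lambda$ converges weak\* to $(0,0)$.*

*Proof.* (i) The set $\operatorname{aco}(K_1\cup\dots\cup K_n)\times[-1,1]$ is weakly compact. Apply Proposition 2.1(a) to the space $X\times\mathbb R$.

(ii) For each $m$, the weakly open sets

$$\{(x_1,\dots,x_m):\max_i|w(x_i)|<1/m\},\qquad(w,\gamma)\in\Lambda,\quad|\gamma|<1/m,$$

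cover $X^m$. Taking a countable subcover for each $m$, we obtain a subset $\{(w_i,\gamma_i):i\in\mathbb N\}$ of $\Lambda$ whose closure contains $(0,0)$.

Put $Tx=(w_i(x))_i$ and $Z=T(X)\subset\mathbb R^{\mathbb N}$, and let $\pi_i\in Z'$ be the coordinate functionals. Then $(0,0)$ lies in the weak\* closure of $\{(\pi_i,\gamma_i)\}$ in $Z'\times\mathbb R$. By (R), $Z\in\mathcal K(Z)$. Part (i), applied in $Z$, gives a weak\* null sequence of convex combinations of the pairs $(\pi_i,\gamma_i)$. The same combinations of the pairs $(w_i,\gamma_i)$ belong to $\Lambda$ and tend weak\* to $(0,0)$. □

**Theorem 3.2.** *Let $f\in\Gamma(X)$, let $C$ be closed and convex, and let $a\in C\cap\operatorname{dom}f$ minimize $f$ on $C$. Let $B\subset X'\times\mathbb R$ be a convex cone with $\operatorname{cl}B=\operatorname{Epi}\sigma_C$. Suppose that either $A\in\mathcal K(X)$, or $A=X$ is weakly K-analytic and has (R).*

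*Then there are a multiplier sequence $(u_n,v_n)$ and numbers $\beta_n$ such that $(v_n,\beta_n)\in B$, $\beta_n-v_n(a)\to0$, and $u_n+v_n\to0$ pointwise on $A$. In the first case the convergence can also be made uniform on each of countably many prescribed weakly compact convex sets.*

*Proof.* Minimality gives $(0,-f(a))\in\operatorname{Epi}(f+\delta_C)^*$. By (2), the convex set $\Lambda=\operatorname{Epi}f^*+B+(0,f(a))$ has $(0,0)$ in its closure. Lemma 3.1 gives $(u_n,\alpha_n)\in\operatorname{Epi}f^*$ and $(v_n,\beta_n)\in B$ such that $u_n+v_n$ converges as required, $(u_n+v_n)(a)\to0$, and $\alpha_n+\beta_n+f(a)\to0$. The numbers

$$\theta_n=\alpha_n+f(a)-u_n(a),\qquad\eta_n=\beta_n-v_n(a)$$

are nonnegative, and $\varepsilon_n=\theta_n+\eta_n\to0$. Finally, $u_n\in\partial_{\theta_n}f(a)$ and $v_n\in N_C^{\eta_n}(a)$. □

**Theorem 3.3.** (i) *The sequential lemma holds in every weakly K-analytic space with property (R). In particular, it holds whenever $X\in\mathcal K(X)$.*

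(ii) *Let $X$ be arbitrary, $f\in\Gamma(X)$, and $C$ closed and convex, with $C\cap\operatorname{dom}f\in\mathcal K(X)$. Then $a\in C\cap\operatorname{dom}f$ minimizes $f$ on $C$ if and only if some multiplier sequence has residuals tending to zero pointwise on $C\cap\operatorname{dom}f$.*

*Proof.* Necessity is Theorem 3.2 with $B=\operatorname{Epi}\sigma_C$. For sufficiency, let $n\to\infty$ in

$$f(x)-f(a)\ge(u_n+v_n)(x-a)-2\varepsilon_n,\qquad x\in C\cap\operatorname{dom}f.\qquad\square$$

**Example 3.4.** Reflexive Banach spaces satisfy $X\in\mathcal K(X)$, so Theorem 3.3 contains [9, Theorem 3.3]. The same condition holds for:

- the dual of any metrizable locally convex space, with its weak\* topology;
- the distribution spaces $\mathcal S'(\mathbb R^d)$ and $\mathcal E'(\mathbb R^d)$, with their strong topologies;
- the Lipschitz functions on $[0,1]$, with the uniform norm or the $L^2$ norm.

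Part (ii) applies, for instance, to every problem in $L^1[0,1]$ with $C\cap\operatorname{dom}f\subset\bigcup_{p>1}L^p[0,1]$.

In dual Banach spaces we also obtain the nearby-point form of the lemma, [9, Corollary 3.5].

**Corollary 3.5.** *Let $X$ be the dual of a Banach space $E$, with the weak\* topology, so that $X'=E$. Let $f\in\Gamma(X)$, let $C\subset X$ be closed and convex, and let $a\in C\cap\operatorname{dom}f$. Then $a$ minimizes $f$ on $C$ if and only if there are $x_n,y_n\in X$, $u_n\in\partial f(x_n)$ and $v_n\in N_C(y_n)$ such that*

$$\|u_n+v_n\|,\quad\|x_n-a\|,\quad\|y_n-a\|,\quad f(x_n)-u_n(x_n-a)-f(a),\quad v_n(y_n-a)$$

*all tend to zero.*

*Proof.* At a minimizer, Theorem 3.2 applied with the unit ball of $X$ gives a multiplier sequence with norm-null residuals. If $u\in\partial_\varepsilon f(a)$ and $\varepsilon>0$, then $a\in\partial_\varepsilon f^*(u)$. Proposition 2.2 with $g=f^*$ gives $x$ and $u'\in\partial f(x)$ within $\sqrt\varepsilon$ of $a$ and $u$, respectively. Moreover,

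$$\begin{aligned}0&\le f(a)-f(x)+u'(x-a)\\&=[f(a)+f^*(u)-u(a)]+[f^*(u')-f^*(u)-(u'-u)(x)]+(u'-u)(x-a)\le4\varepsilon.\end{aligned}$$

Apply this to each term of the multiplier sequence, for $f$ and for $\delta_C$.

Conversely, $u_n\in\partial f(x_n)$ implies $u_n\in\partial_{\theta_n}f(a)$ with $\theta_n=f(a)-f(x_n)+u_n(x_n-a)$, and similarly for $v_n$. So (1) holds. □

**Example 3.6.** The nearby-point form does not extend to all spaces with $X\in\mathcal K(X)$. The reason, observed in [3], is that outside Banach spaces subgradients may not exist at all.

Let $X$ be the space of finitely supported sequences, with dual $\mathbb R^{\mathbb N}$. Put $g(u)=\sum_i2^{-i}e^{-u_i}$ for $u\ge0$, and $g=+\infty$ elsewhere. On its domain, $g$ is strictly decreasing in every coordinate, so it has no finitely supported subgradient. Hence $f=g^*\in\Gamma(X)$ has empty subdifferential everywhere, although $f(0)=0$ and $0$ minimizes $f$ on $C=\{0\}$.

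## 4. Characterizations of the Sequential Lemma

We now show that the hypotheses of Section 3 are necessary in the classes described in the introduction. A nonempty countable family $\mathcal N$ of subsets of $A\subset X$ is an **obstruction for $A$** if:

**(O1)** no member of $\mathcal N$ is contained in a weakly compact convex subset of $X$;

**(O2)** for every $N\in\mathcal N$ and every $A$-bounded $S\subset X'$, there is $N'\in\mathcal N$ with $N'\subset N$ and $|S|_{N'}<\infty$.

The members contained in a fixed member again form an obstruction.

**Lemma 4.1.** *The set $A$ has an obstruction in each of the following cases:*

(a) *$A$ is weakly analytic and $A\notin\mathcal K(X)$;*

(b) *$A=X$ is weakly K-analytic and fails (R);*

(c) *$A=X$ is quasi-complete, has a bounded resolution, and $X\notin\mathcal K(X)$.*

*Proof.* In cases (a) and (b) there are a Polish space $P$, an usco $\Psi$ from $P$ into $A$ for the weak topology, and a continuous linear map $T:X\to Z$, such that $T$ has a constant value $\pi(p)$ on each $\Psi(p)$, and $\pi(P)\notin\mathcal K(Z)$.

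In case (a), take $T$ to be the identity and $\Psi$ single-valued. In case (b), choose $T$ violating (R) and put $Z=T(X)$. Let $\Phi$ be an usco on a Polish space $P_1$ whose values cover $X$. The graph $P$ of the usco $T\circ\Phi$ is closed in $P_1\times\mathbb R^{\mathbb N}$, hence Polish. Put $\Psi(p,t)=\Phi(p)\cap T^{-1}(t)$. This map has nonempty values and closed graph, and it is contained in the usco $(p,t)\mapsto\Phi(p)$. So it is an usco.

Let $G$ be the union of the open sets $U\subset P$ with $\pi(U)\in\mathcal K(Z)$. Countably many of them cover $G$, so $\pi(G)\in\mathcal K(Z)$. Thus $P_0=P\setminus G$ is a nonempty Polish space. If $U$ is open and $V=U\cap P_0\neq\emptyset$, then $\pi(V)\notin\mathcal K(Z)$. Otherwise $\pi(U)\subset\pi(V)\cup\pi(G)$ would force $U\subset G$.

Let $\Psi_0$ be a minimal usco contained in $\Psi|_{P_0}$. Let $\mathcal N$ consist of the sets $\Psi_0(V)$, where $V$ runs over a countable base of nonempty open subsets of $P_0$. Since $T(\Psi_0(V))=\pi(V)$, (O1) holds.

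If $S$ is $A$-bounded, the weakly closed sets $F_n=\{x:|S|_{\{x\}}\le n\}$ cover $A$. The sets $\{p\in V:\Psi_0(p)\cap F_n\ne\emptyset\}$ are closed in $V$ and cover $V$. By Baire's theorem, one of them contains a basic set $V'$. By (3), $\Psi_0(V')\subset F_n$. This proves (O2).

In case (c), for a finite sequence $s$ of positive integers, let $X_s$ be the union of the sets $B_\beta$ with $\beta$ extending $s$. There are countably many sets $X_s$, and $X\notin\mathcal K(X)$. Hence there is $\alpha$ such that none of the decreasing sets $X_{\alpha|k}$ lies in a weakly compact convex set. Let $\mathcal N$ consist of these sets.

If (O2) fails, there are an $X$-bounded set $S$ and points $x_k\in B_{\beta_k}$ with $\beta_k|k=\alpha|k$ and $|S|_{\{x_k\}}>k$. The coordinatewise supremum $\gamma$ of the $\beta_k$ is finite in each coordinate. So all $x_k$ lie in the bounded set $B_\gamma$, contrary to Proposition 2.1(b). □

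The next three lemmas turn an obstruction in a space $Y$ into a function on $Y\times\mathbb R$. A sequence $(N_j)$ of subsets of $Y$ **detects** $A\subset Y$ if

$$\liminf_{j\to\infty}|S|_{N_j}<\infty\quad\text{for every $A$-bounded }S\subset Y'.$$

If $(M_j)$ lists every member of an obstruction for $A$ infinitely often, and $N_j\subset M_j$, then $(N_j)$ detects $A$ by (O2).

A function $f\in\Gamma(Y\times\mathbb R)$ is a **test function** for $(N_j)$ if $f(y,0)\ge f(0,0)=0$ for all $y$, and there are points $(y_{jk},s_{jk})$, $j,k\ge1$, with

$$y_{jk}\in4^{-j}\operatorname{aco}N_j,\qquad\lim_{k\to\infty}s_{jk}=0,\qquad f(y_{jk},s_{jk})\le-2^{-j}. \tag{4}$$

The first construction superposes copies of a standard duality gap example (compare [17, Section 30]).

**Lemma 4.2.** *If $A\subset Y$ has an obstruction all of whose members are unbounded, then some sequence detecting $A$ has a test function.*

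*Proof.* Let $(N_j)$ list every member infinitely often, and put $E_j=\{w\in Y':|w|_{N_j}<\infty\}$. This subspace has infinite codimension. Indeed, if $Y'=E_j+\operatorname{span}S$ with $S$ finite, then (O2) gives a member $N'\subset N_j$ on which every $w\in Y'$ is bounded. Such a set is bounded, which is excluded.

A real vector space is not a finite union of proper subspaces. So we can choose inductively

$$\varphi_m\in Y'\setminus\bigcup_{j\le m}\big(E_j+\operatorname{span}\{\varphi_1,\dots,\varphi_{m-1}\}\big).$$

Considering the last nonzero coefficient of a finite linear combination, we see that

$$\sum_ic_i\varphi_i\in E_j\quad\Longrightarrow\quad c_j=0. \tag{5}$$

Fix $j,k$ and put $m=j+k$. Let $G\subset\mathbb R^m$ be the closure of the image of $4^{-j}\operatorname{aco}N_j$ under $(\varphi_1,\dots,\varphi_m)$. Then $(k+1)e_j\in G$. Otherwise, separation gives $c\in\mathbb R^m$ with $\sup_{g\in G}|c\cdot g|<(k+1)c_j$, contrary to (5). Hence there is $y_{jk}\in4^{-j}\operatorname{aco}N_j$ with

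$$\varphi_j(y_{jk})>k,\qquad\varphi_i(y_{jk})>-1\quad(i\le j+k).$$

For each $i$, only finitely many pairs satisfy $j+k<i$. So there is $b_i\ge0$ with $\varphi_i(y_{jk})\ge-b_i$ for all $j,k$.

On the closed convex set $\{(y,s):s\ge0,\ \varphi_i(y)\ge-b_i\text{ for all }i\}$ define

$$f(y,s)=-\sum_{i\ge1}2^{-i}\min\Big\{1,\sqrt{s(\varphi_i(y)+b_i)}\Big\},$$

and put $f=+\infty$ elsewhere. On that set, $f$ is a uniformly convergent sum of continuous convex functions, so $f\in\Gamma(Y\times\mathbb R)$. Also $f(0,0)=0$ and $f(y,0)\in\{0,+\infty\}$, and (4) holds with $s_{jk}=1/k$. □

For bounded sets we use limit points outside $Y$. Identify $Y$, with its weak topology, with a subspace of the product $\mathbb R^{Y'}$. For bounded $N\subset Y$, let $\widehat N$ be the closure of $\operatorname{aco}N$ in this product. It is a compact absolutely convex set of linear functionals on $Y'$, and $|z(w)|\le|w|_N$ for $z\in\widehat N$.

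**Lemma 4.3.** *Suppose that $A\subset Y$ has an obstruction with a bounded member $N_0$. Assume that either $Y$ is quasi-complete, or $A=Y$ is weakly Lindelöf. Then there are sets $N_j\subset N_0$ detecting $A$, points $z_j\in4^{-j}\widehat N_j$, and a countable set $W\subset Y'$ such that, for all $y\in Y$ and all nonnegative $\lambda\in\ell^1$,*

$$w(y)=\sum_j\lambda_jz_j(w)\ \text{ for all }w\in W\quad\Longrightarrow\quad\lambda=0. \tag{6}$$

*Proof.* Keep only the members contained in $N_0$, and let $(M_j)$ list each of them infinitely often. The series in (6) will converge because $|z_j(w)|\le|w|_{N_0}$.

*Case 1: $Y$ is quasi-complete.* Put $N_j=M_j$ and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. By (O1), $\operatorname{aco}N_j$ is not relatively weakly compact. For each $j$, take sequences $(x_k)$ in this set and $(\varphi_n)$ in $Y'$ as in Proposition 2.1(c).

The weak\* limit $\varphi=\lim_{\mathcal U}\varphi_n$ exists in $Y'$ by equicontinuity. Put

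$$z_j=4^{-j}\lim_{\mathcal U}x_k\in4^{-j}\widehat N_j,\qquad\psi_{jn}=\kappa_j(\varphi_n-\varphi),$$

where $\kappa_j>0$ is so small that $|\psi_{jn}|_{N_0}\le1$ for all $n$. Then $\lim_{n,\mathcal U}\psi_{jn}(y)=0$ for every $y\in Y$. On the other hand, $\lim_nz_j(\psi_{jn})\ne0$, since this limit is $4^{-j}\kappa_j$ times the difference of the two iterated limits.

Let $m_{ij}=\lim_{n,\mathcal U}z_j(\psi_{in})$, so that $|m_{ij}|\le1$ and $m_{jj}\ne0$. The space $\ell^1$ is not a countable union of closed hyperplanes. Hence there is $c\in\ell^1$ with $\mu_j=\sum_ic_im_{ij}\ne0$ for all $j$. Replacing $z_j$ by $-z_j$ where necessary, we may assume that all $\mu_j>0$.

Take $W=\{\psi_{in}:i,n\ge1\}$. If the premise of (6) holds, the series converge uniformly on $W$, and taking limits along $\mathcal U$ gives $\sum_j\lambda_jm_{ij}=0$ for every $i$. Multiplying by $c_i$ and summing gives $\sum_j\lambda_j\mu_j=0$. Thus $\lambda=0$.

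*Case 2: $A=Y$ is weakly Lindelöf, and some member $N$ satisfies $|S|_N<\infty$ for every $Y$-bounded $S$.* The constant sequence $N_j=N$ detects $Y$. By (O1), there is $z\in\widehat N\setminus Y$. The weakly open sets $\{y:w(y)\ne z(w)\}$, $w\in Y'$, cover $Y$. Let $W$ index a countable subcover. No positive multiple of $z$ agrees on $W$ with an element of $Y$, so (6) holds with $z_j=4^{-j}z$.

*Case 3: $A=Y$, and no member is as in Case 2.* We construct members $N_j\subset M_j$, countable $Y$-bounded sets $S_j$, and points $z_j\in4^{-j}\widehat N_j$ such that

$$z_j\text{ is unbounded on }S_j,\qquad|z_j(w)|\le1\quad(w\in S_1\cup\dots\cup S_{j-1}). \tag{7}$$

At step $j$, (O2) gives a member $N_j\subset M_j$ with $|S_i|_{N_j}<\infty$ for all $i<j$. By the assumption of this case, some $Y$-bounded set $S_j$, which we may take countable, has $|S_j|_{N_j}=\infty$. By Proposition 2.1(d), some element of $\widehat N_j$ is unbounded on $S_j$. A sufficiently small positive multiple of it serves as $z_j$.

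The sequence $(N_j)$ detects $Y$. Put $W=\bigcup_jS_j$. If $\lambda\ne0$ and $i$ is the first index with $\lambda_i>0$, then (7) shows that $\sum_j\lambda_jz_j$ is unbounded on $S_i$. Every $y\in Y$ is bounded on $S_i$, so (6) follows. □

**Lemma 4.4.** *The sequence $(N_j)$ of Lemma 4.3 has a test function.*

*Proof.* Let $\rho:\mathbb R^{Y'}\to\mathbb R^W$ be the restriction map, and let $d$ be a compatible metric on the Fréchet space $\mathbb R^W$. Put $s_{jk}=1/(j+k)$, and choose $y_{jk}\in4^{-j}\operatorname{aco}N_j$ with $d(\rho y_{jk},\rho z_j)\le s_{jk}$. In $\mathbb R^W\times\mathbb R^2$ consider the points

$$p_{jk}=(\rho y_{jk},s_{jk},-2^{-j}),\qquad q_j=(\rho z_j,0,-2^{-j}).$$

For fixed $j$, $p_{jk}\to q_j$ as $k\to\infty$. Since $|z_j(w)|\le4^{-j}|w|_{N_0}$, both $q_j$ and $p_{jk}$ tend to $0$ as $j\to\infty$, uniformly in $k$. So the countable set $Q$ consisting of $0$, the $q_j$ and the $p_{jk}$ is compact. By Proposition 2.1(e), its closed convex hull $L$ is compact and consists of countable convex combinations of points of $Q$.

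Define
$$f(y,s)=\inf\{r:(\rho y,s,r)\in L\}.$$
This function is bounded below. Its epigraph is the preimage of the closed convex set $L+(\{0\}\times\{0\}\times\mathbb R_+)$ under a continuous linear map. Hence $f\in\Gamma(Y\times\mathbb R)$, and (4) holds.

Suppose that $(\rho y,0,r)\in L$, and write this point as a countable convex combination of points of $Q$. All $s_{jk}$ are positive, so the $p_{jk}$ have weight zero. By (6), the $q_j$ have weight zero as well. Thus $r=0$. It follows that $f(y,0)\in\{0,+\infty\}$ and $f(0,0)=0$. □

**Theorem 4.5.** *Suppose that $A\subset X$ has an obstruction, and that either $X$ is quasi-complete or $A=X$ is weakly Lindelöf. Then there are a closed linear hyperplane $Y\subset X$ and $f\in\Gamma(X)$, minimized on $Y$ at $0$ with $f(0)=0$, such that the residuals of every multiplier sequence for $(f,Y,0)$ are unbounded at some point of $A$.*

*Proof.* By (O1), there is a nonzero $e\in A$. Choose $\xi\in X'$ with $\xi(e)=1$, and put $Y=\ker\xi$ and $\Pi x=x-\xi(x)e$. Identify $X$ with $Y\times\mathbb R$ through $x\mapsto(\Pi x,\xi(x))$.

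By (O2), some member $N_*$ of the obstruction has $c=|\xi|_{N_*}<\infty$. The sets $\Pi(N)$, for members $N\subset N_*$, form an obstruction for $\Pi(A)$ in $Y$. Here (O1) follows from $N\subset\Pi(N)+[-c,c]e$, and (O2) follows by composing functionals with $\Pi$. Moreover, either $Y$ is quasi-complete or $\Pi(A)=Y$ is weakly Lindelöf. Lemmas 4.2–4.4 therefore give a sequence $(N_j)$ detecting $\Pi(A)$ and a test function $f$ for it.

Let $(u_n,v_n)$ be a multiplier sequence for $(f,Y,0)$, with residuals $r_n$. Each $v_n$ is bounded above on $Y$, and hence vanishes there. So $w_n=u_n|_Y$ equals $r_n|_Y$.

Suppose that $\{r_n\}$ is $A$-bounded. Since $w_n(\Pi x)=r_n(x)-\xi(x)r_n(e)$, the set $S=\{w_n\}$ is $\Pi(A)$-bounded. Given $j$, choose $n$ with $\varepsilon_n\le2^{-j-1}$. By (4),

$$w_n(y_{jk})+s_{jk}u_n(e)\le f(y_{jk},s_{jk})+\varepsilon_n\le-2^{-j-1}.$$

Letting $k\to\infty$ gives $4^{-j}|w_n|_{N_j}\ge2^{-j-1}$. Thus $|S|_{N_j}\ge2^{j-1}$ for every $j$. This is impossible, because $(N_j)$ detects $\Pi(A)$. □

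We can now prove the main result.

**Theorem 4.6.** *Let $X$ be weakly K-analytic, or quasi-complete with a bounded resolution. The following statements are equivalent.*

(i) *The sequential lemma holds in $X$.*

(ii) *Whenever $C$ is a closed hyperplane and $a\in C\cap\operatorname{dom}f$ minimizes $f\in\Gamma(X)$ on $C$, some multiplier sequence has pointwise bounded residuals.*

(iii) *Every point in the weak\* closure of a convex subset of $X'$ is the weak\* limit of a sequence from that subset.*

(iv) *$X$ is weakly K-analytic and has (R).*

*If $X$ is weakly analytic, or quasi-complete with a bounded resolution, they are also equivalent to:*

(v) *$X$ is a countable union of weakly compact convex sets.*

*Proof.* We noted (v)⇒(iv) in Section 2. Theorem 3.3 gives (iv)⇒(i), and (i)⇒(ii) is immediate. For (iv)⇒(iii), let $w$ lie in the closure of a convex set $D$, and apply Lemma 3.1(ii) to $(D-w)\times\{0\}$.

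Now suppose that $X$ is weakly K-analytic and fails (iv), or that it belongs to one of the two classes named before (v) and fails (v). It remains to show that (ii) and (iii) then fail. By Lemma 4.1, $X$ has an obstruction. Theorem 4.5 with $A=X$ gives $f$ and $Y$ violating (ii).

For the same $f$ and $Y$, consider the convex set

$$\Lambda=\{(u|_Y,\varepsilon):\varepsilon\ge0,\ u\in\partial_\varepsilon f(0)\}\subset Y'\times\mathbb R\cong X'.$$

Theorem 3.2, applied to finite sets $A\subset Y$, shows that $(0,0)\in\operatorname{cl}\Lambda$. Suppose a sequence $(u_n|_Y,\varepsilon_n)$ in $\Lambda$ converged to $(0,0)$. With $e$ and $\xi$ as in the preceding proof, $(u_n,-u_n(e)\xi)$ would be a multiplier sequence with weak\* null residuals. This is excluded, so (iii) fails. □

The same construction determines how much of the convergence in (1) survives in a space where the lemma fails.

**Theorem 4.7.** *Let $X$ be quasi-complete, for example a Banach space, and let $A\subset X$ be weakly analytic. The following statements are equivalent.*

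(i) *Whenever $C$ is closed and convex and $a\in C\cap\operatorname{dom}f$ minimizes $f\in\Gamma(X)$ on $C$, some multiplier sequence has residuals tending to zero pointwise on $A$.*

(ii) *For every such triple with $C$ a hyperplane, some multiplier sequence has $A$-bounded residuals.*

(iii) *$A\in\mathcal K(X)$.*

*Proof.* Theorem 3.2 gives (iii)⇒(i), and (i)⇒(ii) is immediate. Lemma 4.1(a) and Theorem 4.5 give (ii)⇒(iii). □

**Corollary 4.8.** *A Fréchet space satisfies the sequential lemma if and only if it is isomorphic to a reflexive Banach space. The lemma fails in $\mathcal D(\mathbb R^d)$ and in $\mathcal D'(\mathbb R^d)$.*

*Proof.* If a Fréchet space satisfies Theorem 4.6(v), then Baire's theorem gives a weakly compact neighbourhood of zero. So the space is normable and reflexive. The converse is clear.

The spaces $\mathcal D$ and $\mathcal D'$ are Souslin [19], and condition (v) passes to closed subspaces. Each contains a closed nonnormable Fréchet subspace. In $\mathcal D$, take the functions supported in the closed unit ball. In $\mathcal D'$, take the distributions $\sum_{m\in\mathbb Z^d}c_m\delta_m$, where $\delta_m$ is the Dirac measure at $m$. □

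**Example 4.9.** The space $C[0,1]$ with the $L^2$ norm is Souslin, and its weakly compact subsets are closed for the uniform norm. If it satisfied (v), Baire's theorem would make the uniform unit ball weakly compact, and hence closed in $L^2[0,1]$. This is false, so the sequential lemma fails in this space.

**Example 4.10.** Let $K$ be a compact Hausdorff space, and let $X$ be the space of finitely supported signed measures on $K$, with the topology $\sigma(X,C(K))$. This space is σ-compact, hence weakly K-analytic. *The sequential lemma holds in $X$ if and only if $K$ is scattered.* This parallels the known description of the compact spaces $K$ for which $C_p(K)$ is Fréchet-Urysohn [1].

We first note that a nonempty compact convex set $L$ in the span of a linearly independent compact set $M$ is finite-dimensional. The sets $Q_n=\{\sum_{i\le n}c_im_i:m_i\in M,\ |c_i|\le n\}$ are compact and cover $L$. So some $Q_n\cap L$ has a relative interior point $x_0$ in $L$. Moving slightly from $x_0$ toward any $x\in L$ shows that $x$ involves at most $2n$ elements of $M$. By convexity, an element of $L$ with largest support contains the supports of all the others, which proves the claim.

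A continuous linear image of $X$ in $\mathbb R^{\mathbb N}$ is the span of a continuous image of $K$. If $K$ is scattered, that image is countable, and (R) holds. If $K$ is not scattered, it maps continuously onto $[0,1]$. Then $X$ maps onto the span of the linearly independent curve $\{(1,t,t^2,\dots):t\in[0,1]\}$. This span has uncountable dimension, so (R) fails. Theorem 4.6 now applies.

Taking $K=[0,1]$ shows that the word "convex" cannot be omitted from (R) or from (v). Taking $K$ uncountable and scattered shows that (v) cannot replace (iv) for general weakly K-analytic spaces.

**Remark 4.11.** The necessity of (R) cannot be proved in ZFC for all locally convex spaces. Let $X\subset\mathbb R^{\mathbb N}$ be the span of $\aleph_1$ points of the curve in Example 4.10. It fails (R). The space $X'\times\mathbb R$ has countable dimension, so it is hereditarily separable, and its character is at most $\aleph_1$. Under Martin's axiom and $2^{\aleph_0}>\aleph_1$, countable spaces of character at most $\aleph_1$ are Fréchet-Urysohn. The conclusion of Lemma 3.1(ii), and therefore the sequential lemma, then holds in $X$.

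## 5. Convex Semidefinite Programming

Let $H$ be a real Hilbert space, and let $\mathbb S(H)$ be the space of bounded self-adjoint operators on $H$. Consider the problem

$$(SDP)\qquad\text{minimize }f(x)\quad\text{subject to}\quad F(x)=F_0+\hat F(x)\succeq0.$$

Here $f\in\Gamma(X)$, $F_0\in\mathbb S(H)$, and $\hat F:X\to\mathbb S(H)$ is linear, with $x\mapsto\langle\hat F(x)h,h\rangle$ continuous for every $h\in H$. The set $C=\{x:F(x)\succeq0\}$ is closed and convex.

Let $\mathcal P$ be the cone of positive semidefinite operators of finite rank. For $M\in\mathcal P$, define $\hat F^*(M)\in X'$ by $\hat F^*(M)(x)=\operatorname{Tr}[M\hat F(x)]$, and put

$$B=\{(-\hat F^*(M),\operatorname{Tr}[MF_0]+\gamma):M\in\mathcal P,\ \gamma\ge0\}.$$

The following standard separation argument extends [9, Lemma 4.1].

**Lemma 5.1.** *If $C\ne\emptyset$, then $\operatorname{cl}B=\operatorname{Epi}\sigma_C$.*

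*Proof.* Since $\operatorname{Tr}[MF(x)]\ge0$ on $C$, the convex cone $B$ lies in the closed set $\operatorname{Epi}\sigma_C$. Suppose that $(v,\beta)\in\operatorname{Epi}\sigma_C\setminus\operatorname{cl}B$. Separation gives $(x,t)\in X\times\mathbb R$ with

$$v(x)-t\beta>0\ge v'(x)-t\beta'\qquad\text{for all }(v',\beta')\in B.$$

Hence $t\ge0$ and $\hat F(x)+tF_0\succeq0$. For $a\in C$ and $k>0$, the point $(a+kx)/(1+kt)$ belongs to $C$. Therefore $v(a)+kv(x)\le(1+kt)\beta$, which is false for large $k$. □

**Theorem 5.2.** *Let $X$ be weakly K-analytic with property (R), and let $a\in C\cap\operatorname{dom}f$. Then $a$ solves (SDP) if and only if there are nonnegative $\varepsilon_n\to0$, $u_n\in\partial_{\varepsilon_n}f(a)$ and $M_n\in\mathcal P$ with*

$$u_n-\hat F^*(M_n)\to0\ \text{ weak}^*,\qquad\operatorname{Tr}[M_nF(a)]\to0.$$

*Conversely, let $X$ be weakly K-analytic, or quasi-complete with a bounded resolution. If this characterization holds for all problems (SDP) on $X$ with $H=\mathbb R^2$, then $X$ is weakly K-analytic and has (R).*

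*Proof.* If $a$ is a solution, apply Theorem 3.2 with $A=X$ and the cone $B$ of Lemma 5.1. This gives $v_n=-\hat F^*(M_n)$ with $u_n+v_n\to0$ weak\* and

$$0\le\operatorname{Tr}[M_nF(a)]\le\beta_n-v_n(a)\to0.$$

For sufficiency, note that $-\hat F^*(M)\in N^\eta_C(a)$ with $\eta=\operatorname{Tr}[MF(a)]$. So the stated conditions imply (1), and $a$ is a solution.

Finally, a closed hyperplane $\{x:\xi(x)=c\}$ is the feasible set of the constraint $\operatorname{diag}(\xi(x)-c,\,c-\xi(x))\succeq0$. Hence the characterization for $H=\mathbb R^2$ implies statement (ii) of Theorem 4.6, and therefore statement (iv). □
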